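# A short proof of identifiability, and of existence under a design density, for adaptive varying-coefficient linear models

Claude

*Autonomous unpublished manuscript*

**Contents:**

Abstract
1. Introduction
2. Overview of earlier work
3. Existence and identifiability
4. An example with a singular design

Appendix: Proof of Theorem 1
References

## Abstract

An adaptive varying-coefficient model is a linear model whose coefficients are functions of an unknown linear combination of the regressors. A theorem of Fan, Yao and Cai asserts that a best least-squares approximation of this form exists, and that the index direction is identifiable outside a family of polynomials of degree at most two. We give a short, self-contained proof. Identifiability on $\Re^d$ follows from one interpolation identity, and the original assumption of twice differentiability is dropped. Existence is proved when second moments are finite and the regressors have a Lebesgue density, which may be arbitrary. The original existence statement asks for a continuous distribution function. An example shows that it is false if this hypothesis is read literally, so as to admit singular distributions.

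**Keywords:** identifiability; least-squares approximation; linear interpolation; lower semicontinuity; singular design; varying-coefficient model.

## 1 Introduction

Many methods for high-dimensional regression confine the nonlinearity to one direction and leave the data to find it. Two questions come before any estimation. The model is seldom exact, so one needs to know that it contains a best approximation to the truth. The fitted direction is meant to be interpreted, so one needs to know that the fitted surface determines it.

Let $Y$ be a response, $\mathbf X$ a vector of $d$ regressors, and $G(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)$. Fan, Yao and Cai (2000) approximate $G$ by functions

$$g(\mathbf x)=\sum_{j=0}^d g_j(\boldsymbol\beta^T\mathbf x)\,x_j,\qquad \mathbf x\in\Re^d,\quad x_0=1, \tag{1.1}$$

and their Theorem 1 addresses both questions. We call $\boldsymbol\beta\neq\mathbf 0$ an *index* of $g$. Any nonzero multiple of an index is again an index.

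This paper proves the theorem from one observation: the function (1.1) is affine on each hyperplane $\boldsymbol\beta^T\mathbf x=z$. The treatment departs from the original in three respects.

(a) The index is identified by a single identity, (A.5), which replaces a system of differential equations. No regularity of $g$ is needed.

(b) Existence is proved in full for regressors with a density, under the original moment condition. The proof uses neither conditional covariance matrices nor generalized inverses, and it includes the limiting step that the original argument asserts without proof.

(c) A continuous distribution function is shown to be insufficient for existence. The literal wording of the original statement therefore cannot be proved, and we take "continuous" in the sense of having a density.

Related work is reviewed in §2. The theorem is stated in §3, and the counterexample is given in §4. The Appendix contains the proof, which does not depend on §4.

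## 2 Overview of earlier work

### 2.1 Identifiability of index models

Model (1.1) goes back to Ichimura (1993) and Xia and Li (1999). Asymptotic theory for dependent data was developed by Lu, Tjøstheim and Yao (2007). The only earlier argument for the theorem that we know is that of Fan, Yao and Cai. Their paper later appeared as Fan, Yao and Cai (2003), but all our comments on its wording and proofs concern the 2000 version.

To identify the index, they differentiate two competing representations twice and obtain differential equations for the coefficient functions. They then integrate, reparametrize, and remove the remaining terms by means of mixed derivatives. Their elimination of the redundant coefficient $g_d$ is a simple substitution, which we keep as (A.1).

For neighbouring models, Lin and Kulasekera (2007) showed that continuity can replace differentiability in identifying single-index and partially linear single-index models. Yuan (2011) studied additive index models, where quadratic functions are again the obstruction.

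Our identity adapts a classical idea. A function on $\Re^2$ that is a polynomial in each variable separately is a polynomial (Carroll, 1961; see Kiss and Laczkovich, 2021, for extensions). When the degrees are bounded, the standard proof is by interpolation. We use that device in degree one and need none of these results.

### 2.2 Continuity of the least-squares risk

The plan of our existence proof is due to Fan, Yao and Cai (2000): solve a linear least-squares problem on each hyperplane, and then minimize the resulting risk over a compact set of directions. They state that this risk is continuous in the direction but give no argument. Our proof of this part is longer than their sketch because it supplies the missing step.

Minimum mean squared errors are known to be discontinuous under weak convergence of distributions (Wu and Verdú, 2012; Domanovitz and Khina, 2025). Optimal costs behave better under convergence in total variation (Yüksel and Linder, 2012). Our proof uses convergence of the latter kind. Our counterexample uses a device familiar in information theory, that of storing one variable in the low-order digits of another.

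## 3 Existence and identifiability

Throughout, "measurable" means Borel measurable. We take $d\ge2$, since for $d=1$ every function has the form $g_0(x_1)$ and there is nothing to prove.

**Theorem 1.** (i) *Suppose that $\mathbf X$ has a Lebesgue density and $E\{Y^2+\|\mathbf X\|^2\}<\infty$. Then some $g$ of the form (1.1), with measurable coefficients, satisfies*

$$E\{Y-g(\mathbf X)\}^2=\inf_{\|\boldsymbol\alpha\|=1}\ \inf_{f_0,\dots,f_d}E\Big\{Y-\sum_{j=0}^d f_j(\boldsymbol\alpha^T\mathbf X)X_j\Big\}^2, \tag{3.1}$$

*where $f_0,\dots,f_d$ range over all measurable functions.*

(ii) *Let $g$ have the form (1.1) on $\Re^d$, with arbitrary coefficient functions. Normalize $\boldsymbol\beta$ to have unit length and positive first nonzero component. Then $g$ determines $\boldsymbol\beta$, except when*

$$g(\mathbf x)=\kappa\,(\boldsymbol\alpha^T\mathbf x)(\boldsymbol\beta^T\mathbf x)+\boldsymbol\gamma^T\mathbf x+c \tag{3.2}$$

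*for some $\kappa,c\in\Re$ and $\boldsymbol\alpha,\boldsymbol\gamma\in\Re^d$, with $\boldsymbol\alpha$ and $\boldsymbol\beta$ linearly independent. Moreover, for any given index $\boldsymbol\beta$ with $\beta_d\ne0$, the function $g$ has exactly one representation (1.1) in which $g_d\equiv0$.*

**Remark 1.** The density in part (i) need not be continuous, bounded or positive, and $(\mathbf X,Y)$ need not have a joint density.

**Remark 2.** Every function (3.2) has both $\boldsymbol\alpha$ and $\boldsymbol\beta$ as indices, so the list of exceptions is exact. The original statement absorbs $\kappa$ into $\boldsymbol\alpha$. We display it, as Lemma A.1 of Fan, Yao and Cai (2000) does, to make clear that affine functions are among the exceptions.

## 4 An example with a singular design

We now show that the density in Theorem 1(i) cannot be replaced by continuity of the distribution function of $(\mathbf X,Y)$.

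**Example 1.** Let $X_1$ be uniform on $[0,1]$, let $\xi_1,\xi_2,\dots$ be uniform on $\{0,1\}$, and let $\varepsilon$ be standard normal, all independent. Put

$$X_2=\sum_{k\ge1}\xi_k2^{-k^2},\qquad Y=X_1^2+X_2^2+\varepsilon .$$

All moments are finite. None of $X_1$, $X_2$ and $Y$ has an atom, so their joint distribution function is continuous. The risk of $g$ is $1+E\{\|\mathbf X\|^2-g(\mathbf X)\}^2$.

*The infimum in (3.1) equals 1.* Consider $Z_n=2^{-n}X_1+2^{n^2}X_2$ for $n\ge1$. The second term is an integer plus

$$\rho_n=\sum_{k>n}\xi_k2^{n^2-k^2}\in[0,2^{-2n}].$$

Since $2^{-n}+2^{-2n}<1$, the fractional part of $Z_n$ is $\operatorname{frac}(Z_n)=2^{-n}X_1+\rho_n$. Hence

$$|2^n\operatorname{frac}(Z_n)-X_1|\le2^{-n},\qquad |2^{-n^2}Z_n-X_2|\le2^{-n}.$$

As $\mathbf X$ is bounded, $\{2^n\operatorname{frac}(Z_n)\}^2+\{2^{-n^2}Z_n\}^2$ converges uniformly to $\|\mathbf X\|^2$. Each of these approximations has the form (1.1), with an intercept term only.

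*The infimum is not attained.* Let $g$ have the form (1.1) with measurable coefficients, and put $D=\{\mathbf x:g(\mathbf x)=\|\mathbf x\|^2\}$. On a line $\boldsymbol\beta^T\mathbf x=z$, the function $g$ is affine and $\|\mathbf x\|^2$ is strictly convex. So $D$ meets each such line in at most two points.

If $\beta_1=0$, conditioning on $X_2$ gives $P(\mathbf X\in D)=0$. Otherwise rescale the index to $(1,a)^T$, and let $\mu$ be the law of $X_2$. Since $\mu$ has no atoms, Fubini's theorem gives

$$P(\mathbf X\in D)\le\int\!\!\int I\{(z-at,t)\in D\}\,dz\,\mu(dt)=\int\mu\{t:(z-at,t)\in D\}\,dz=0 .$$

In both cases the risk of $g$ exceeds 1. □

## Appendix: Proof of Theorem 1

Write $\mathbf x=(\mathbf w,x_d)$ with $\mathbf w\in\Re^{d-1}$, and let $\mathbf u=(1,\mathbf w^T)^T$. An index with $\beta_d\neq0$ may be rescaled to $\boldsymbol\beta=(\mathbf a^T,1)^T$, which only rescales the argument of each $g_j$. Substituting $x_d=z-\mathbf a^T\mathbf w$ in (1.1) gives

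$$g(\mathbf w,z-\mathbf a^T\mathbf w)=\mathbf b(z)^T\mathbf u, \tag{A.1}$$

where $b_0(z)=g_0(z)+zg_d(z)$ and $b_j(z)=g_j(z)-a_jg_d(z)$ for $1\le j<d$. This is a representation (1.1) whose last coefficient is zero.

**Proof of Theorem 1(i).** Since $E(Y-g)^2=E(Y-G)^2+E(G-g)^2$, we minimize the last term. Every direction has a representative with one coordinate equal to 1 and the others in $[-1,1]$. It suffices to find a minimizer over each of these $d$ cubes. After relabelling the coordinates, we may therefore take $g$ as in (A.1), with $\mathbf a\in[-1,1]^{d-1}$ and $\mathbf b$ measurable.

Let $p$ be the density of $\mathbf X$. Put $\boldsymbol\phi=(\mathbf u^T,G)^T$ and $F=p\,\boldsymbol\phi\boldsymbol\phi^T$. The matrix function $F$ is integrable on $\Re^d$ by the moment condition. Define

$$M_{\mathbf a}(z)=\int F(\mathbf w,z-\mathbf a^T\mathbf w)\,d\mathbf w=\begin{pmatrix}A_{\mathbf a}(z)&\mathbf h_{\mathbf a}(z)\\ \mathbf h_{\mathbf a}(z)^T&m_{\mathbf a}(z)\end{pmatrix},$$

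where $A_{\mathbf a}$ is $d\times d$. On the null set where the integral does not converge absolutely, set $M_{\mathbf a}=0$. By Tonelli's theorem,

$$E\{G(\mathbf X)-g(\mathbf X)\}^2=\int\big(m_{\mathbf a}-2\mathbf b^T\mathbf h_{\mathbf a}+\mathbf b^TA_{\mathbf a}\mathbf b\big)\,dz. \tag{A.2}$$

If $M_{\mathbf a}(z)\neq0$, then $p(\mathbf w,z-\mathbf a^T\mathbf w)>0$ on a set of $\mathbf w$ of positive measure. A nonzero affine function of $\mathbf w$ cannot vanish on such a set, so $A_{\mathbf a}(z)$ is positive definite. The integrand in (A.2) is then smallest at $\mathbf b=A_{\mathbf a}^{-1}\mathbf h_{\mathbf a}$, where its value is

$$r_{\mathbf a}=m_{\mathbf a}-\mathbf h_{\mathbf a}^TA_{\mathbf a}^{-1}\mathbf h_{\mathbf a}\ge0. \tag{A.3}$$

Where $M_{\mathbf a}(z)=0$, take $\mathbf b=\mathbf 0$ and $r_{\mathbf a}=0$. This measurable $\mathbf b$ minimizes (A.2) for the given $\mathbf a$, and the minimum is $R(\mathbf a)=\int r_{\mathbf a}\,dz$.

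By compactness, choose $\mathbf a_n\to\mathbf a$ in the cube with $R(\mathbf a_n)\to\inf R$. Then

$$\int\|M_{\mathbf a_n}-M_{\mathbf a}\|\,dz\le\int\!\Big\{\int\|F(\mathbf w,z-\mathbf a_n^T\mathbf w)-F(\mathbf w,z-\mathbf a^T\mathbf w)\|\,dz\Big\}d\mathbf w\to0. \tag{A.4}$$

Indeed, the inner integral tends to 0 for almost every $\mathbf w$, because translation is continuous in $L^1(\Re)$. It is dominated by the integrable function $2\int\|F(\mathbf w,z)\|\,dz$.

Pass to a subsequence along which $M_{\mathbf a_n}(z)\to M_{\mathbf a}(z)$ for almost every $z$. At such a $z$, either $A_{\mathbf a}(z)$ is positive definite and (A.3) gives $r_{\mathbf a_n}(z)\to r_{\mathbf a}(z)$, or $r_{\mathbf a}(z)=0\le r_{\mathbf a_n}(z)$. Fatou's lemma now yields $R(\mathbf a)\le\liminf R(\mathbf a_n)=\inf R$. □

**Proof of Theorem 1(ii).** Suppose that $g$ has a second normalized index $\boldsymbol\alpha\ne\boldsymbol\beta$. The two are linearly independent, so $s=\boldsymbol\alpha^T\mathbf x$ and $t=\boldsymbol\beta^T\mathbf x$ extend to linear coordinates $(s,t,\mathbf v)$ on $\Re^d$, with $\mathbf v$ absent if $d=2$. Write $g$ in these coordinates. For fixed $t$ it is affine in $(s,\mathbf v)$, and therefore

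$$g(s,t,\mathbf v)=g(0,t,\mathbf v)+s\,\{g(1,t,\mathbf 0)-g(0,t,\mathbf 0)\}. \tag{A.5}$$

For fixed $s$ it is affine in $(t,\mathbf v)$. So the first term on the right is affine, and the expression in braces equals $\kappa t+\lambda$ for some constants $\kappa,\lambda$. Thus $g$ is $\kappa st$ plus an affine function, which is (3.2).

Finally, let $\beta_d\ne0$. Formula (A.1) gives a representation with $g_d\equiv0$. In any such representation, $\mathbf b(z)$ is the coefficient vector of the affine function $\mathbf w\mapsto g(\mathbf w,z-\mathbf a^T\mathbf w)$, so it is unique. □

**Remark 3.** The proof of part (ii) also applies when $g$ is defined only on a connected open set. Around any point, shift and rescale the coordinates $(s,t,\mathbf v)$ so that the cube $[-1,1]^d$ lies in the set. Then (A.5) gives the form (3.2) on that cube. Polynomials that agree on a nonempty open set coincide, so by connectedness one polynomial serves throughout. The vector $\mathbf b(z)$ is unique for every value $z$ that the index takes on the set, since an affine function is determined by its values on a nonempty open set.

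## References

Carroll, F.W. (1961) A polynomial in each variable separately is a polynomial. *Amer. Math. Monthly*, **68**, 42.

Domanovitz, E. and Khina, A. (2025) Markovian continuity of the MMSE. arXiv:2504.14659.

Fan, J., Yao, Q. and Cai, Z. (2000) Adaptive varying-coefficient linear models. *Discussion Paper* EM/00/388, STICERD, London School of Economics and Political Science.

Fan, J., Yao, Q. and Cai, Z. (2003) Adaptive varying-coefficient linear models. *J. R. Statist. Soc. B*, **65**, 57–80.

Ichimura, H. (1993) Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*, **58**, 71–120.

Kiss, G. and Laczkovich, M. (2021) Separately polynomial functions. arXiv:2101.03094.

Lin, W. and Kulasekera, K.B. (2007) Identifiability of single-index models and additive-index models. *Biometrika*, **94**, 496–501.

Lu, Z., Tjøstheim, D. and Yao, Q. (2007) Adaptive varying-coefficient linear models for stochastic processes: asymptotic theory. *Statistica Sinica*, **17**, 177–197.

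Wu, Y. and Verdú, S. (2012) Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inform. Theory*, **58**, 1289–1301.

Xia, Y. and Li, W.K. (1999) On single-index coefficient regression models. *J. Amer. Statist. Assoc.*, **94**, 1275–1285.

Yuan, M. (2011) On the identifiability of additive index models. *Statistica Sinica*, **21**, 1901–1911.

Yüksel, S. and Linder, T. (2012) Optimization and convergence of observation channels in stochastic control. *SIAM J. Control Optim.*, **50**, 864–887.
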